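# A central limit theorem for MCMC with shuffled quasi-Monte Carlo inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liao proposed to drive Markov chain Monte Carlo (MCMC) with quasi-Monte Carlo points taken in random order. This paper finds the limiting distribution of the resulting estimates when the points are a scrambled net. For every geometrically ergodic chain and every integrand with finite moments, the error is asymptotically normal. Its variance is explicit and never exceeds the variance for IID inputs. The update function need only be measurable. When each point drives a slowly growing number of transitions, the variance falls to a limit that vanishes for all integrands exactly when two copies of the chain with common inputs come together. For samplers that mix through IID padding, however rarely it is used, no weakly completely uniformly distributed sequence does better. For random walk Metropolis the limit is zero in one dimension, and positive for every nonconstant integrand in two or more.

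**AMS subject classifications:** Primary 65C40, 60F05; secondary 11K45, 62F15.

**Keywords and phrases:** common random numbers, completely uniformly distributed, efficiency bound, random walk Metropolis, scrambled nets.

## 1. Introduction

An MCMC program turns a list of uniform random numbers into a list of states. Liao (1998) suggested a simple way to make the first list more even. One takes quasi-Monte Carlo (QMC) points, puts them in random order, and spends one point on each transition. The method remains in use; see Du and He (2025).

Tribble and Owen (2008) proved that the shuffled list is weakly completely uniformly distributed (WCUD), which gives consistency on finite state spaces. In a 42 dimensional Gibbs sampler they saw variance reductions near 20 at every sample size. They suggested that shuffling ordinarily changes the constant in the error and leaves the rate alone. This leaves three questions. Is the method safe for an arbitrary sampler? What is the constant? How much more could a better driving sequence gain?

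Later theory mostly restricts the way the chain is programmed. Chen, Dick and Owen (2011) prove consistency on continuous spaces for Riemann integrable updates that couple or contract. Chen (2011) and Liu (2023) obtain faster rates under strong contraction. Dick and Rudolf (2014) and Dick, Rudolf and Zhu (2016) avoid contraction, and show that driving sequences with about the Monte Carlo rate exist for a given chain. Recent accounts appear in Owen (2026) and Du et al. (2026). We know of no published limiting distribution for this kind of sampling.

This paper gives one, assuming only that the update function is measurable. Run two copies $x_t$ and $x'_t$ of the chain from independent stationary starting points, with the same IID inputs. Let $h_t$ and $h'_t$ be the increments in the usual martingale approximations to their errors. If each QMC point drives $L$ transitions, then the asymptotic variance is

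$$\sigma_L^2=\frac1{2L}\sum_{t=1}^L E(h_t-h'_t)^2 .$$

This is at most the IID variance, and it decreases to a limit $\sigma_\infty^2$. Thus the gain is governed by the behavior of the sampler under common random numbers.

The difficulty is that a general state can store information about the points already used, and so about those to come. Geometric ergodicity limits this memory for IID inputs, but says nothing directly about shuffled ones. We show that the chain forgets as long as the unused points look balanced to it, and that they look balanced as long as it has recently forgotten.

Section 2 sets out the notation. Section 3 shows that the unused points of a scrambled net are well balanced, singly and in pairs. Lemma 4 in Section 4 shows that this holds even for test functions chosen by the chain. Section 5 has the central limit theorems, Theorem 1 for fixed $L$ and Theorem 2 for growing $L$. Theorem 3 then characterizes the samplers for which the error is $o_p(N^{-1/2})$.

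Section 6 treats samplers that take some IID inputs, as in Liao's handling of acceptance-rejection. Theorem 4 shows that when those inputs can mix the chain, $\sigma_\infty^2$ is the least variance attainable by any WCUD array. Section 7 treats random walk Metropolis, and Section 8 discusses what remains open.

Several ideas come from earlier work. Removal of an additive component by random permutation is familiar from Hoeffding (1951), and from Latin hypercube sampling (Stein, 1987; Owen, 1992). We use the martingale approximation of Gordin and Lifšic (1978) and the Haar decomposition of Owen (1997). Our fresh times are a variant of the regeneration times of Nummelin (1978). The union bound in Lemma 2 is the description length argument of Dwork et al. (2015). The martingale in Section 6 is that of Sethuraman and Varadhan (2005), and Ökten, Tuffin and Burago (2006) study padding in ordinary integration. The invariant coupling in Section 7 is standard for random dynamical systems; see Flandoli, Gess and Scheutzow (2017). Papp and Sherlock (2022) study common random numbers for random walk Metropolis as the dimension tends to infinity.

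## 2. Background

We use $t$ to count transitions and $i,j$ to count QMC points. There are $n$ points, each driving $L$ transitions, for a total of $N=nL$. The constants $C$ and $c$ may change from line to line.

### 2.1. Markov chain Monte Carlo

The state space $\Omega$ is Polish. From an arbitrary fixed $x_0$, the sampler computes

$$x_t=\phi(x_{t-1},u_t,\xi_t),\qquad t=1,\dots,N,$$

where $\phi$ is Borel measurable. The vectors $u_t\in[0,1]^m$ form the driving sequence. The *padding* variables $\xi_t$ are IID and independent of the driving sequence. Each may be an infinite list of uniform variables, so acceptance-rejection sampling is allowed. A sampler need not use its padding.

Let $P$ be the transition kernel for uniform $u_t$, with stationary distribution $\pi$. We estimate $\mu=\pi(f)$ by $\hat\mu_N=S_N/N$, where $S_N=\sum_{t=1}^Nf(x_t)$. Throughout we assume that $f\in L^q(\pi)$ for all $q<\infty$, and that

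$$\|P^k(x,\cdot)-\pi\|\le M(x)\rho^k,\qquad x\in\Omega,\ k\ge1. \tag{1}$$

Here $0<\rho<1$, the function $M$ is finite and $\pi$-integrable, and the norm is the supremum over sets. The probit sampler used by Tribble and Owen (2008) is geometrically ergodic (Roy and Hobert, 2007).

Truncating $f$ at height $K$ gives

$$\|P^kf-\mu\|_q\le2K(\pi(M)\rho^k)^{1/q}+2\|f\|_{2q}^2/K.$$

With $K=\rho^{-k/(2q)}$ we see that $g=\sum_{k\ge0}(P^kf-\mu)$ converges in every $L^q(\pi)$. Fix finite versions of $g$ and $Pg$, and put

$$h(x,u,\xi)=g(\phi(x,u,\xi))-Pg(x),\qquad h_t=h(x_{t-1},u_t,\xi_t).$$

Unless $x_t$ lies in a certain $\pi$-null set,

$$f(x_t)-\mu=h_t+Pg(x_{t-1})-Pg(x_t). \tag{2}$$

The *reference process* has $x_0\sim\pi$ and IID uniform $u_t$. We write $E_\pi$ for its expectations. In it the $h_t$ are martingale differences, and $\sigma^2=E_\pi h_1^2$ is the usual asymptotic variance. Define

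$$v_t=E_\pi\mathrm{Var}_\pi(h_t\mid u_1,\dots,u_t),\qquad \sigma_L^2=\frac1L\sum_{t=1}^Lv_t,\qquad\sigma_\infty^2=\lim_{t\to\infty}v_t .$$

By stationarity, raising $t$ amounts to conditioning on one more past input. Hence $v_t$ is nonincreasing and

$$\sigma^2\ge\sigma_1^2\ge\sigma_2^2\ge\cdots\to\sigma_\infty^2 .$$

Let $x'_t$ be a second reference process with the same $u_t$, but with independent starting point and padding. The copies are conditionally IID given $u=(u_t)$, so $v_t=E_\pi(h_t-h'_t)^2/2$. Because the $h_t-h'_t$ are martingale differences, (2) gives

$$\sigma_\infty^2=\lim_{N\to\infty}N^{-1}E_\pi\mathrm{Var}_\pi(S_N\mid u). \tag{3}$$

### 2.2. Scrambled nets

An elementary box in base $b$ is a product of intervals of the form $[ab^{-k},(a+1)b^{-k})$. Points $c_1,\dots,c_n\in[0,1)^s$ with $n=b^\ell$ form a $(t_0,\ell,s)$-net if every elementary box of volume $b^{t_0-\ell}$ contains $b^{t_0}$ of them. We keep $b$, $t_0$ and $s$ fixed as $\ell\to\infty$.

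To scramble the net, attach an independent uniform permutation of $\{0,\dots,b-1\}$ to each pair consisting of a coordinate and a finite digit string. The $k$'th digit of a coordinate of $c_j$ is passed through the permutation attached to that coordinate and its first $k-1$ unscrambled digits. Let $y_j$ be the array holding the first $\ell$ scrambled digits of every coordinate of $c_j$. It is uniform on a set of $n^s$ values.

Later digits are filled in independently and uniformly, and the result is again a net. This is the scrambling of Owen (1995) whenever every coordinate has one point in each interval $[a/n,(a+1)/n)$, as for Sobol' and Faure points.

For $F\in L^2[0,1]^s$, Owen (1998) shows that the sum of $F$ over a fully scrambled net has variance $o(n)$. Let $F^\circ(y)$ be the mean of $F$ over the cell with leading digits $y$. Conditioning that sum on the leading digits gives

$$\mathrm{Var}\Big(\sum_{j=1}^nF^\circ(y_j)\Big)=o(n). \tag{4}$$

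### 2.3. Shuffled rows and WCUD arrays

**Definition 1** (Fixed rows). *Fix $L\ge1$ and take a scrambled net in dimension $s=Lm$. Put its points in uniformly random order, and let each supply $u_t$ for $L$ consecutive transitions.*

**Definition 2** (Growing rows). *Let $n=2^\ell$ and $L=\lfloor\sqrt\ell\rfloor$. Put the $n$ binary strings of length $\ell$ in uniformly random order. Deal the digits of each string in rotation to $Lm$ numbers, as their leading binary digits, and fill in later digits at random. Each string then supplies $u_t$ for $L$ consecutive transitions.*

Both schemes have the following form. Row $i$ is $U_i=(Y_i,\eta_i)$, where $Y_i=y_{\tau(i)}$ for a uniform permutation $\tau$. The variables $\eta_i$ hold the later digits and the padding. They are IID and independent of $(y,\tau)$. For growing rows the $y_j$ come from a net with $b=2$, $t_0=0$ and $s=1$.

Let $\lambda$ be the distribution of one row. The states $X_i=x_{iL}$ satisfy $X_i=\Psi(X_{i-1},U_i)$ for a measurable $\Psi$. With IID rows their kernel would be $Q=P^L$, which satisfies (1) with the same $M$ and $\rho$.

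**Definition 3** (WCUD). *A triangular array $u_1,\dots,u_N\in[0,1]^m$ is WCUD if, for every $k$, the star discrepancy of the points $(u_{t+1},\dots,u_{t+k})$, $0\le t\le N-k$, tends to zero in probability.*

This is the notion of Tribble and Owen (2008), with the inputs grouped by transition. For such arrays, window averages of a Riemann integrable function converge in mean to its integral.

## 3. Balance of the unused rows

Put $w=\lceil\log n\rceil^4$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, and an event is negligible if its probability is. We write $Z\prec z$ if for every $A$ there is a $C=C(A,b,t_0,s)$ such that

$$\Pr(|Z|>z\log^Cn)\le\exp(-\log^An),\qquad n\ge C .$$

Such a bound survives taking a maximum over $n^{sw}$ variables. A function of one or two rows, or of digit arrays, is *centered* if it has mean zero in each of these arguments when the others are fixed.

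We need two standard inequalities. The first is hypercontractivity (O'Donnell, 2014, Chapter 10). Suppose that $Z$ is a sum of terms, each depending on at most $D$ members of a family of independent uniform permutations of $b$ symbols. Then

$$\|Z\|_p\le(p\,b!)^{D/2}\|Z\|_2,\qquad p\ge2. \tag{5}$$

The second is due to Finner (1992). If each summation variable appears in exactly two of several nonnegative functions, then the sum of their product is at most the product of their $\ell^2$ norms.

**Lemma 1.** *Let $\psi(y)$ and $\kappa(y,y')$ be centered and bounded by 1. Then*

$$\sum_{j}\psi(y_j)\prec\sqrt n\qquad\text{and}\qquad\sum_{j,j'}\kappa(y_j,y_{j'})\prec n .$$

*Proof.* Let $E_{r,k}$ average over the digits after the $k$'th in coordinate $r$, with $E_{r,-1}=0$. For $\mathbf k\in\{0,\dots,\ell\}^s$ put $\psi_{\mathbf k}=\prod_r(E_{r,k_r}-E_{r,k_r-1})\psi$. These functions sum to $\psi$ and are bounded by $2^s$. The function $\psi_{\mathbf k}$ depends only on the first $k_r$ digits of coordinate $r$, and it has mean zero in digit $k_r$ when $k_r\ge1$. Decompose $\kappa$ in both arguments in the same way.

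There are at most $(\ell+1)^{2s}$ components, so we may treat them one at a time. If $\sum_rk_r\le\ell-t_0$, then the sum over $j$ vanishes by the net property. The same holds for $\mathbf k'$ and $j'$. Suppose therefore that both index sums exceed $\ell-t_0$.

Give $j$ one label for each coordinate $r$, namely the first $\max(k_r-1,0)$ digits of that coordinate of $c_j$. Let $\mathcal N$ count the points having a given vector of labels. Those points lie in an elementary box of volume at most $b^{t_0+s-\ell}$. Hence $\mathcal N\le b^{t_0+s}$ and

$$\sum\mathcal N^2\le b^{t_0+s}n .$$

Define primed labels and $\mathcal N'$ from $\mathbf k'$ in the same way.

Condition on all permutations except those acting on digit $k_r$ or $k'_r$ of coordinate $r$, for $r=1,\dots,s$. Each term depends on at most $4s$ of the remaining permutations. By (5) and Markov's inequality with $p=\log^An$, it suffices to bound the conditional second moments by $Cn$ and $Cn^2$.

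The product $\psi_{\mathbf k}(y_{j_1})\psi_{\mathbf k}(y_{j_2})$ has conditional mean zero unless $j_1$ and $j_2$ have the same labels. There are $\sum\mathcal N^2$ such pairs, which gives the first bound.

Now consider $\kappa_{\mathbf k\mathbf k'}(y_{j_1},y_{j'_1})\kappa_{\mathbf k\mathbf k'}(y_{j_2},y_{j'_2})$. Its mean is zero if the permutation producing the last relevant digit of one argument, in some coordinate, affects none of the other three arguments. Suppose that the mean is not zero. We claim that in each coordinate the four labels form two equal pairs.

If $k_r=k'_r$, this holds because no label can occur just once. If $k_r<k'_r$, the two primed labels must agree. Then $j'_1$ and $j'_2$ use the same permutation at digit $k_r$. If the unprimed labels differed, one of them would use a permutation shared with no other argument, so they agree too. The case $k_r>k'_r$ is symmetric.

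There are at most $3^s$ ways to choose the pairings. For each, the number of quadruples is a sum over $2s$ labels of a product of two factors $\mathcal N$ and two factors $\mathcal N'$. Every label appears in exactly two factors. Finner's inequality bounds the sum by $\sum\mathcal N^2\sum\mathcal N'^2\le Cn^2$. □

For functions of rows, let a superscript $\circ$ denote averaging over the $\eta$ variables. Define

$$A_i\psi=\frac1{n-i}\sum_{j>i}\psi^\circ(Y_j),\qquad A_i\kappa=\frac1{(n-i)(n-i-1)}\sum_{\substack{j,j'>i\\ j\ne j'}}\kappa^\circ(Y_j,Y_{j'}).$$

Let $\mathcal F_i$ be generated by $y_1,\dots,y_n$, by $\tau(1),\dots,\tau(i)$, and by $\eta_1,\dots,\eta_i$. For $\mathcal F_i$-measurable functions, $A_i\psi$ and $A_i\kappa$ are the conditional means of $\psi(U_{i+1})$ and $\kappa(U_{i+1},U_{i+2})$ given $\mathcal F_i$. Statements about $A_i\kappa$ are always restricted to $i\le n-2$.

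Given its leading digits, a row has density at most $n^s$ with respect to $\lambda$. The same bound therefore holds for $U_{i+1}$ given $\mathcal F_i$.

**Lemma 2.** *Let $\psi$ and $\kappa$ be centered functions of rows, bounded by 1. They may be random, provided that they are determined by the rows in a fixed set of at most $w$ positions. Then, for $0\le i<n$,*

$$A_i\psi\prec(n-i)^{-1/2}\qquad\text{and}\qquad A_i\kappa\prec(n-i)^{-1}.$$

*Proof.* Given $\eta_1,\dots,\eta_n$, there are at most $n^{sw}$ possibilities for the functions. By a union bound we may take them to be nonrandom.

Put $\nu=n-i$ and $\theta=\nu/n$, and let $I_j$ be independent Bernoulli variables with mean $\theta$. Given $\sum_jI_j=\nu$, the set $\{j:I_j=1\}$ is distributed as the set of unused indices. That event has probability at least $1/(n+1)$, so we may drop the conditioning.

The inequality of Freedman (1975) shows that, for predictable $Z_j$ with $|Z_j|\le a$,

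$$\Pr\Big(\Big|\sum_j(I_j-\theta)Z_j\Big|>az\Big)\le2\exp\Big(\frac{-z^2}{2\nu+2z}\Big). \tag{6}$$

Such a sum is therefore $\prec a\sqrt\nu$. With Lemma 1 this gives $\sum_jI_j\psi^\circ(y_j)\prec\theta\sqrt n+\sqrt\nu\le2\sqrt\nu$.

Next put $\kappa_{jj'}=\kappa^\circ(y_j,y_{j'})+\kappa^\circ(y_{j'},y_j)$. Then

$$\sum_{j'<j}I_jI_{j'}\kappa_{jj'}=\theta^2\sum_{j'<j}\kappa_{jj'}+\sum_j(I_j-\theta)Z_j,$$

where

$$Z_j=\theta\sum_{j'\ne j}\kappa_{jj'}+\sum_{j'<j}(I_{j'}-\theta)\kappa_{jj'} .$$

The first term is $\prec\theta^2n\le\nu$ by Lemma 1. The first sum in $Z_j$ is $\prec\sqrt n$, by the first part of Lemma 1 and a union bound over the $n^s$ values of $y_j$. The second is $\prec\sqrt\nu$ by (6). Thus $\max_j|Z_j|\prec\sqrt\nu$. Truncating the $Z_j$ at $\sqrt\nu\log^Cn$ and applying (6) again gives $\sum_j(I_j-\theta)Z_j\prec\nu$. □

The next lemma says that a short pattern which is rare for IID rows is also rare for shuffled rows.

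**Lemma 3.** *Let $\alpha=1/(4s+5)$. Uniformly over $k\le w$, $i\le n-k$ and measurable sets $E$,*

$$\Pr\big((U_{i+1},\dots,U_{i+k})\in E\big)\le2\lambda^k(E)^\alpha+\epsilon_n,$$

*where $\epsilon_n$ is negligible.*

*Proof.* The rows are exchangeable, so take $i=0$. Let $p_j(U_1,\dots,U_j)$ be the probability of $E$ when the first $j$ rows are completed with IID rows. Then $p_0=\lambda^k(E)$ and $p_k=1_E$. Put $\psi_j(U)=p_{j+1}(U_1,\dots,U_j,U)/p_j$, so that $\lambda(\psi_j)=1$. If $p_j=0$, then $p_{j+1}=0$ almost surely, and we take $\psi_j=1$.

Where $\psi_j^\alpha>n^{1/4}$, we have $\psi_j^\alpha\le n^{-s-1}\psi_j$. The density bound then gives

$$A_j\psi_j^\alpha\le A_j\min(\psi_j^\alpha,n^{1/4})+n^{-1}.$$

By Jensen's inequality and Lemma 2, the right side is at most $1+n^{-1/5}$ outside a negligible event. Stop at the first $j$ for which this fails. Since $E(p_{j+1}^\alpha\mid\mathcal F_j)=p_j^\alpha A_j\psi_j^\alpha$, the stopped value of $p^\alpha$ has mean at most $(1+n^{-1/5})^wp_0^\alpha$. For large $n$ this is at most $2p_0^\alpha$. □

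## 4. Test functions chosen by the chain

Lemma 2 lets a test function depend on $w$ rows, but $X_i$ can depend on all the rows before it. The following lemma closes this gap. Its sets and functions may depend on $n$.

**Lemma 4.** *Let $E$ be a set of pairs $(x,U)$ with $(\pi\times\lambda)(E)$ negligible. Let $\psi(x,U)$ and $\kappa(x,U,U')$ be bounded by 1 and centered for every $x$. Then there is a $C$ such that, outside a negligible event, the following hold for all $w\le i<n$:*

$$(X_i,U_{i+1})\notin E,\qquad|A_i\psi(X_i,\cdot)|\le\frac{\log^Cn}{\sqrt{n-i}},\qquad|A_i\kappa(X_i,\cdot,\cdot)|\le\frac{\log^Cn}{n-i}. \tag{7}$$

*Proof.* Fix $k$ with $\pi(M)\rho^k\le1/4$. Let $R_x$ be a negative set in the Hahn decomposition of $Q^k(x,\cdot)-2\pi$. As $\Omega$ is Polish, these sets can be chosen jointly measurable. For every Borel set $B$,

$$Q^k(x,B\cap R_x)\le2\pi(B). \tag{8}$$

Also $Q^k(x,R_x^c)\ge2\pi(R_x^c)$, so (1) gives $Q^k(x,R_x^c)\le2M(x)\rho^k$.

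Call a time $j\ge k$ *fresh* if $X_j\in R_{X_{j-k}}$. In the reference process a given time is fresh with probability at least $1/2$. Now run the chain from $x$ with IID rows, and inspect the times $a,2a,\dots,a^2$, where $a=\sqrt w$. Given the state $x'$ at one inspection, the next inspected time is fresh with probability at least $1/2-\min(1,M(x')\rho^{a-k})$. Using (1) again to average over $x'$, we find

$$\Pr(\text{no fresh time in }[k,w])\le2^{-a}+a\big(M(x)+\pi(M)\big)\rho^{a-k}. \tag{9}$$

This is negligible for $x=x_0$, and also after integration over $\pi$.

Return to shuffled rows. Consider the path that starts from $x$ at time $j$ and is driven by $U_{j+1},U_{j+2},\dots$. Call $x$ *bad at time $j$* if that path violates (7) at some time in $[j,j+w)$. Call it bad also if $j+w\le n$ and the path has no fresh time in $[j+k,j+w]$. The set $B_j$ of bad states is determined by $U_{j+1},\dots,U_n$.

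We claim that $E\,\pi(B_j)$ is negligible, uniformly in $j$. For fixed $x$, the states of the path depend on at most $w$ rows, so Lemma 2 handles the two inequalities in (7). Visiting $E$ and lacking a fresh time are events about at most $w$ consecutive rows. Their IID probabilities, integrated over $\pi$, are negligible by stationarity and (9). Lemma 3 and Jensen's inequality carry this over to shuffled rows, proving the claim.

Now condition on $Y_1,\dots,Y_n$ and on every $\eta_i$ with $i\notin(j-k,j]$. This fixes both $X_{j-k}$ and $B_j$. The $k$ rows between them have conditional density at most $n^{sk}$ with respect to $\lambda^k$. By (8),

$$\Pr(j\text{ is fresh and }X_j\in B_j)\le n^{sk}\,E\,Q^k(X_{j-k},B_j\cap R_{X_{j-k}})\le2n^{sk}E\,\pi(B_j).$$

Because $s$ and $k$ are fixed, the sum of these bounds over $j$ is negligible.

Outside a negligible event, then, the chain is never in a bad state at a fresh time. By (9) and Lemma 3 we may also suppose that there is a fresh time in $[k,w]$. Each fresh time $j$ gives (7) on $[j,j+w)$, and gives another fresh time in $(j,j+w]$ unless $j+w>n$. These intervals cover $[w,n)$. □

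## 5. Central limit theorems for Liao's proposal

For shuffled rows the error terms are no longer martingale differences. Their conditional means are about $n^{-1/2}$ each, which could be enough to change the limit. The next lemma shows that these means cancel, once we remove the part that depends on $Y$ alone.

**Lemma 5.** *Under $\pi\times\lambda$, let $H=H_n(x,U)$ satisfy $E(H\mid x)=E(H\mid Y)=0$, and $\|H\|_q=O(\log n)$ for every $q<\infty$. Then outside a negligible event*

$$\sum_{i=w}^{n-1}H(X_i,U_{i+1})=Z+Z',\qquad E(Z'^2)=O(n^{1/2}).$$

*Here $Z$ is a sum of martingale differences bounded by $8n^{1/10}$, and the sum $\langle Z\rangle$ of their conditional variances satisfies*

$$E\big|\langle Z\rangle-n\|H\|_2^2\big|=O(n^{3/4}).$$

*Proof.* Let $B=n^{1/10}$ and $H'=H1_{|H|\le B}$, and put

$$G=H'-E(H'\mid x)-E(H'\mid Y)+E(H').$$

Then $|G|\le4B$, and $G$ satisfies both centering conditions everywhere. By the moment bounds, $\|H-G\|_2\le\|H-H'\|_2$ is negligible. Lemma 4, applied to the set where $|H-G|>1/n$, lets us replace $H$ by $G$.

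Write $O_2(z)$ for a variable with $L^2$ norm at most $z\log^Cn$. Every variable below is bounded by a power of $n$, so the exceptional events in Lemma 4 do not affect such bounds.

Let $d_i=A_iG(X_i,\cdot)$ and $Z=\sum_{i=w}^{n-1}(G(X_i,U_{i+1})-d_i)$. To bound $\sum_id_i$, let $Q$ act on the variable $x$, and define

$$\Gamma(x,y)=\sum_{l<w}Q^lG^\circ(x,y),\qquad\kappa(x,U,U')=\Gamma(\Psi(x,U),Y')-Q\Gamma(x,Y').$$

Both functions are centered for each $x$, and bounded by $8Bw$. We have $G^\circ=\Gamma-Q\Gamma+Q^wG^\circ$. Since $G^\circ(\cdot,y)$ has mean zero under $\pi$, (1) gives $|Q^wG^\circ|\le8BM(x)\rho^w$. By Lemma 4 this is at most $1/n$ at every $X_i$ with $w\le i<n$, outside a negligible event.

Put $K_i=A_i\Gamma(X_i,\cdot)$. Given $\mathcal F_i$, the arrays $Y_{i+1}$ and $Y_{i+2}$ have the same distribution. Therefore, for $i\le n-2$,

$$E(K_{i+1}\mid\mathcal F_i)=A_i\kappa(X_i,\cdot,\cdot)+A_iQ\Gamma(X_i,\cdot),$$

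and so

$$d_i=(K_i-K_{i+1})+\big(K_{i+1}-E(K_{i+1}\mid\mathcal F_i)\big)+A_i\kappa(X_i,\cdot,\cdot)+O_2(1/n).$$

The first terms telescope. The second are martingale differences, and they are $O_2(B(n-i)^{-1/2})$ by Lemma 4. The third are $O_2(B/(n-i))$ by the same lemma. Since $|d_{n-1}|\le4B$, we get $\sum_id_i=O_2(B)$, which gives the bound on $Z'$.

The conditional variance of the $i$'th term of $Z$ is $A_iG^2(X_i,\cdot)-d_i^2$. Put $v(x)=\int G(x,U)^2\lambda(dU)$. Lemma 4, applied to multiples of $G$ and $G^2-v$, gives

$$\langle Z\rangle=\sum_{i=w}^{n-1}v(X_i)+O_2(B^2\sqrt n).$$

Let $\zeta=\sum_{l<w}Q^l(v-\pi(v))$, which is bounded by $16B^2w$. Discarding the term $Q^w(v-\pi(v))$ as before, and telescoping, we get

$$\sum_i\big(v(X_i)-\pi(v)\big)=\sum_i\big(\zeta(X_{i+1})-Q\zeta(X_i)\big)+O_2(B^2).$$

By Lemma 4 the terms on the right have conditional means $O_2(B^2(n-i)^{-1/2})$. What remains is a martingale with increments $O(B^2w)$. The sum is therefore $O_2(B^2\sqrt n)=O_2(n^{7/10})$. Finally $\pi(v)=\|G\|_2^2$ differs negligibly from $\|H\|_2^2$. □

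**Theorem 1.** *Let $\phi$ be measurable, let (1) hold, and let $f$ have all moments under $\pi$. With fixed rows, and from any starting point,*

$$\sqrt N(\hat\mu_N-\mu)\xrightarrow{d}\mathcal N(0,\sigma_L^2),$$

*where $\sigma_L^2\le\sigma^2$. If $f$ is bounded, then also $NE(\hat\mu_N-\mu)^2\to\sigma_L^2$.*

*Proof.* First consider the initial $w$ rows. For IID inputs from $x_0$, the probability that $|f(x_t)|>n^{1/8}$ tends to zero for each $t$. It is also at most $\pi(|f|>n^{1/8})+M(x_0)\rho^t$. Hence its sum over $t\le wL$ tends to zero. By Lemma 3, these rows contribute $o_p(\sqrt N)$ to $S_N-N\mu$.

Let $F(x,U)=h_1+\dots+h_L$, computed along one row from the state $x$. Under $\pi\times\lambda$, put $\bar F(Y)=E(F\mid Y)$ and $H=F-\bar F$. Lemma 4 lets us use (2) after row $w$, and bounds $|Pg(X_w)|$ and $|Pg(X_n)|$ by $n^{1/8}$. Thus, outside a negligible event,

$$\sum_{t>wL}(f(x_t)-\mu)=\sum_{j=1}^n\bar F(y_j)-\sum_{i\le w}\bar F(Y_i)+\sum_{i=w}^{n-1}H(X_i,U_{i+1})+O(n^{1/8}). \tag{10}$$

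The first sum does not depend on the shuffle. It has mean zero, and variance $o(n)$ by (4) applied to $E_\pi(F\mid u_1,\dots,u_L)$. The second has $L^2$ norm $O(wL)$. Lemma 5 applies to the third.

The conditional mean $E_\pi(h_t\mid Y)$ depends only on the leading digits of $u_1,\dots,u_t$. It follows that the variables $h_t-E_\pi(h_t\mid Y)$ are martingale differences in the reference process, so

$$\|H\|_2^2=\sum_{t=1}^LE_\pi\mathrm{Var}_\pi(h_t\mid\text{leading digits of }u_1,\dots,u_t). \tag{11}$$

As $\ell\to\infty$ this tends to $L\sigma_L^2$, by martingale convergence. Hence $\langle Z\rangle/N\to\sigma_L^2$ in mean, while the increments of $Z/\sqrt N$ tend uniformly to zero. The martingale central limit theorem (Hall and Heyde, 1980, Chapter 3) gives the first claim.

If $f$ is bounded, then the initial rows contribute $O(wL)$, and negligible events do not affect second moments. The second claim then follows from $EZ^2=E\langle Z\rangle$. □

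Since $\sigma_L^2\ge v_1/L$, fixed rows improve the rate exactly when $h(x,u,\xi)$ is almost surely a function of $u$ alone. In every other case only the constant can change. For scrambled nets this confirms the suggestion of Tribble and Owen (2008).

**Theorem 2.** *With growing rows, the conclusions of Theorem 1 hold with $\sigma_\infty^2$ in place of $\sigma_L^2$.*

*Proof.* As $L=O(\log n)$, the preceding proof applies up to (11). The first sum in (10) is now exactly zero, because the $y_j$ take every possible value once.

Each $u_t$ now has at least $\lfloor\ell/(Lm)\rfloor$ leading digits per coordinate, and this number tends to infinity. Every term of (11) is at least $v_t\ge\sigma_\infty^2$. For an upper bound fix $k$, and for $t\ge k$ condition only on that many digits of $u_{t-k+1},\dots,u_t$. By stationarity the resulting bound does not depend on $t$, and it tends to $v_k$. Letting $k\to\infty$ gives $\|H\|_2^2/L\to\sigma_\infty^2$. □

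Applying Theorem 2 to the chain whose state is its last $k$ inputs shows that growing rows are pointwise WCUD. They are then WCUD by Lemma 1 of Tribble and Owen (2008).

**Definition 4.** *The sampler synchronizes if the two copies of Section 2.1 satisfy $\mathrm{dist}(x_t,x'_t)\to0$ in probability.*

**Theorem 3.** *With growing rows, $\hat\mu_N-\mu=o_p(N^{-1/2})$ for every bounded measurable $f$ if and only if the sampler synchronizes. In that case it holds for every $f$ with all moments.*

*Proof.* Write $D_t(\varphi)=\varphi(x_t)-\varphi(x'_t)$. Then $\|D_t(\varphi)\|_2\le2\|\varphi-\pi(\varphi)\|_2$ and

$$2v_t=\|D_t(g)-D_{t-1}(Pg)\|_2^2 .$$

If the sampler synchronizes, then $D_t(\varphi)\to0$ in $L^2$ for bounded Lipschitz $\varphi$. By density this holds for all $\varphi\in L^2(\pi)$. So $\sigma_\infty^2=0$, and Theorem 2 applies.

Conversely, suppose that $\sigma_\infty^2=0$ for all bounded $f$. For bounded $\varphi$, take $f=\varphi-P\varphi$ to get $\|D_t(\varphi)-D_{t-1}(P\varphi)\|_2\to0$. Iterating $k$ times gives

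$$\limsup_t\|D_t(\varphi)\|_2\le2\|P^k\varphi-\pi(\varphi)\|_2,$$

and the right side tends to zero with $k$. Apply this to the indicators of a countable partition of $\Omega$ into sets of small diameter. The two copies then lie in the same set with probability tending to one. □

## 6. Acceptance-rejection sampling and an efficiency bound

When an acceptance-rejection step exhausts its QMC inputs, Liao (1998) finishes it with IID ones. Tribble and Owen (2008) show that such padding preserves the WCUD property. Here we find the best variance that it permits.

Let $P_u(x,\cdot)$ be the distribution of $\phi(x,u,\xi)$ for fixed $u$.

**Definition 5.** *The padding mixes if there are $k\ge1$, $\beta\in(0,1)$ and a box $\mathcal C\subset[0,1]^{km}$ of positive volume such that*

$$\|P_{u_1}\cdots P_{u_k}(x,\cdot)-P_{u_1}\cdots P_{u_k}(x',\cdot)\|\le\beta$$

*for all $x,x'\in\Omega$ and $(u_1,\dots,u_k)\in\mathcal C$.*

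This generalizes the coupling region of Chen, Dick and Owen (2011). Because WCUD arrays may be deterministic, we also need a Riemann integrability condition like theirs.

**Definition 6.** *A bounded $f$ is regular if, for each $t$ and almost every padding, $f(x_t)$ is a Riemann integrable function of $(u_1,\dots,u_t)$.*

**Theorem 4.** *Suppose that the padding mixes and that $f$ is regular. Then every WCUD array independent of the padding satisfies*

$$\liminf_{N\to\infty}NE(\hat\mu_N-\mu)^2\ge\sigma_\infty^2 .$$

*Growing rows attain this bound.*

*Proof.* The last statement is Theorem 2. For the bound, scale $f$ to take values in $[0,1]$ and condition on the driving sequence $u$. Put

$$G_t=\sum_{l=t}^NP_{u_{t+1}}\cdots P_{u_l}f,\qquad W_t=G_t(x_t)-P_{u_t}G_t(x_{t-1}).$$

The $W_t$ are the martingale increments of $S_N$ as the padding is revealed. Therefore

$$E(S_N-N\mu)^2\ge E\,\mathrm{Var}(S_N\mid u)=\sum_tEW_t^2 .$$

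Let $\theta(t,l)=\beta^a$, where $a$ is the largest number of disjoint windows among $u_{t+1},\dots,u_l$ that lie in $\mathcal C$. The kernel $P_{u_{t+1}}\cdots P_{u_l}$ contracts oscillations and total variation distances by the factor $\theta(t,l)$. Hence $|W_t|\le\Theta_t=\sum_{l=t}^N\theta(t,l)$.

For $r<t\le N-r$, we approximate $E(W_t^2\mid u)$ by a function $\chi_r(u_{t-r},\dots,u_{t+r})$. To define it, end the sum in $G_t$ at $t+r$, and restart the chain from our fixed starting point at time $t-r-1$. Then $0\le\chi_r\le\Theta_t^2$, and the approximation error is at most

$$e_{t,r}=2\Theta_t\sum_{l>t+r}\theta(t,l)+\Theta_t^2\,\theta(t-r-1,t-1).$$

Let $\Sigma=\sum_{l=t}^{t+r}f(x_l)$ for the restarted chain. Then $\chi_r$ is the difference of the second moments of $E(\Sigma\mid\xi_l,\ l\le t)$ and $E(\Sigma\mid\xi_l,\ l<t)$. Each second moment is an average of $\Sigma\Sigma'$ over two paddings that agree up to some time. So $\chi_r$ is Riemann integrable, by regularity and dominated convergence.

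We identify its integral by running the same calculation for the reference process. There $E\theta(t,l)^4$ decays geometrically in $l-t$. Hence $\int\chi_r^2\le C$, and $Ee_{t,r}\to0$ as $r\to\infty$, uniformly in $t$ and $N$. The random start adds one martingale increment, bounded by $\Theta_0$. Equation (3) now gives

$$\lim_{r\to\infty}\int\chi_r=\sigma_\infty^2 . \tag{12}$$

Return to the WCUD array, and fix $J\ge k$. Call $t$ *poor* if $t>N-J$, or if no window among $u_{t+1},\dots,u_{t+J}$ lies in $\mathcal C$. In the limit, the expected fraction of poor times is at most $\epsilon_J=(1-\mathrm{Vol}(\mathcal C))^{\lfloor J/k\rfloor}$.

Call $t$ *good* if every interval of times containing $t$ is at most half poor. The other times are covered by intervals that are more than half poor. A minimal such cover includes no time more than twice. Hence the limiting expected fraction of times that are not good is at most $4\epsilon_J$.

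If $t$ is good, then $\theta(t,l)$ and $\theta(t-r-1,t-1)$ decay geometrically in $l-t$ and in $r$, with constants depending only on $J$ and $\beta$. So $e_{t,r}\le\delta_J(r)$ for a nonrandom $\delta_J(r)$ that tends to zero with $r$. For any $K$, the WCUD property gives

$$\liminf_{N\to\infty}\frac1N\sum_tEW_t^2\ge\int\min(\chi_r,K)-4K\epsilon_J-\delta_J(r).$$

The integral is at least $\int\chi_r-C/K$. Let $r\to\infty$ using (12), then $J\to\infty$, and finally $K\to\infty$. □

A very small amount of padding is enough to impose the bound. Given a sampler without padding, its *$\epsilon$-padded version* reads one extra driving number per transition. When that number is at most $\epsilon$, it performs the transition with IID inputs.

**Corollary 1.** *Let a uniformly ergodic sampler without padding have limiting variance $\sigma_\infty^2$. Let $\epsilon>0$, and let $f$ be regular for the $\epsilon$-padded version. Then every WCUD array driving that version satisfies $\liminf NE(\hat\mu_N-\mu)^2\ge\sigma_\infty^2$.*

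*Proof.* On a box of positive volume, $k$ padded transitions have kernel $P^k$. So the padding mixes. The two samplers have the same $P$ and $g$. Conditioning on the padding as well as the driving sequence reduces the padded $v_t$ to the unpadded one. The padded limiting variance is therefore at least $\sigma_\infty^2$, and Theorem 4 applies. □

## 7. Example: Random walk Metropolis

Let $\pi$ have density $p\propto e^{-V}$ on $\Omega\subseteq\mathbb R^d$, with $p=0$ elsewhere. We allow two cases.

- (i) $\Omega=\mathbb R^d$, the gradient $\nabla V$ is Lipschitz, $V(x)\to\infty$ as $|x|\to\infty$, and (1) holds. Strong convexity of $V$ then suffices for (1) (Jarner and Hansen, 2000).
- (ii) $\Omega$ is bounded, open and convex, and $V$ is Lipschitz. The chain is then uniformly ergodic.

A transition turns $d$ driving numbers into a nondegenerate centered Gaussian step $z$ with density $q$, by inversion and a linear map. It accepts $x+z$ if one more driving number is at most $a(x,z)=\min(1,p(x+z)/p(x))$. There is no padding.

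Extend the reference process to all integer times, and let $\nu_t$ be the conditional distribution of $x_t$ given $u_t,u_{t-1},\dots$. Put $\gamma=E(\nu_0\times\nu_0)$. The measure $\nu_1$ is the image of $\nu_0$ under $\phi(\cdot,u_1)$, and $u_1$ is independent of $\nu_0$. Hence $\gamma$ is invariant for two copies with common inputs. By martingale convergence, $(x_t,x'_t)$ converges in distribution to $\gamma$, and

$$2\sigma_\infty^2=\iint\big(h(x,u)-h(x',u)\big)^2\,du\,\gamma(dx,dx'). \tag{13}$$

In particular, the sampler synchronizes exactly when $\gamma$ is concentrated on the diagonal.

The difference $\Delta=x'-x$ changes only when one copy accepts and the other rejects. A small difference therefore lasts for about $1/|\Delta|$ steps. The next lemma reflects the fact that $1/|\Delta|$ is locally integrable exactly when $d\ge2$.

**Lemma 6.** *In cases (i) and (ii), the sampler synchronizes if and only if $d=1$.*

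*Proof.* The two decisions differ with probability

$$r(x,x')=\int|a(x,z)-a(x',z)|\,q(z)\,dz.$$

Let $I_t(B)$ be the probability that they differ at step $t+1$ and that $\Delta_{t+1}\in B$. For any initial distribution of the pair,

$$\Pr(\Delta_{t+1}\in B)-\Pr(\Delta_t\in B)=I_t(B)-E\big(r(x_t,x'_t)1_{\Delta_t\in B}\big). \tag{14}$$

The new difference is $\Delta_t\pm z$, so $I_t(B)\le C\,\mathrm{Vol}(B)$.

Suppose first that $d\ge2$. We claim that there is a ball $K\subset\Omega$ such that $r(x,x')\ge c|\Delta|$ whenever $x\in K$ and $|\Delta|$ is small. In case (ii), the steps with $x+z\in\Omega$ and $x'+z\notin\Omega$ have volume at least $c|\Delta|$, and that is enough.

In case (i), let $x_*$ minimize $V$. For each unit vector $e$ there is a $z_e$ with $e\cdot\nabla V(x_*+z_e)\ne0$. Then $V(x_*+z_e)>V(x_*)$, so $a(x,z)=e^{V(x)-V(x+z)}$ near $(x_*,z_e)$. There its derivatives with respect to $x$, in directions near $e$, are bounded away from zero. Compactness of the unit sphere proves the claim.

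Start the copies independently from $\pi$. Then $\Delta_0$ has a bounded density, and by (14) so does each $\Delta_t$. Summing (14) gives

$$\frac1T\sum_{t<T}E\big(r(x_t,x'_t)1_{\Delta_t\in B}\big)\le C\,\mathrm{Vol}(B).$$

For small $\delta$, the claim then yields

$$\frac1T\sum_{t<T}\Pr(x_t\in K,\ |\Delta_t|<\delta)\le C\int_{|y|<\delta}\frac{dy}{|y|}\le C\delta^{d-1}.$$

Under synchronization the left side would tend to $\pi(K)>0$ for every $\delta$, which is impossible.

Now let $d=1$, start the pair from $\gamma$, and suppose that $\gamma(\Delta\ne0)>0$. Call a pair *merging* if $a(x,z)-a(x',z)$ is bounded below by a positive number for all $z$ near $\Delta$. For each possible $\Delta\ne0$, the pair $(y,y+\Delta)$ is merging for all $y$ in some interval.

To see this in case (ii), take $y$ and $y+\Delta$ in $\Omega$, with $y+2\Delta$ outside its closure. In case (i), $p(j\Delta)\to0$ as $j\to\pm\infty$. So $a(j\Delta,\Delta)$ equals 1 for some integer $j$ and is below 1 for a larger one. It must decrease between two consecutive integers, and continuity gives the interval.

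A step accepted by both copies can translate the pair to any position in $\Omega$, with positive density. By invariance, $\gamma$ gives positive mass to merging pairs. Hence it gives positive mass to the pairs for which $q(z)(a(x,z)-a(x',z))\ge\delta$ whenever $|z-\Delta|\le\delta$, for some $\delta>0$. When only the first copy accepts, the new difference is $\Delta-z$. So $I_0(B)\ge c\,\mathrm{Vol}(B)$ for $B\subset[-\delta,\delta]$.

The Lipschitz assumptions give $r(x,x')\le C|\Delta|$, and the left side of (14) is now zero. Taking $B=(2^{-j-1},2^{-j}]$, we get $\gamma(\Delta\in B)\ge c/(2C)$ for all large $j$. These sets are disjoint, which is a contradiction. □

**Theorem 5.** *In cases (i) and (ii), let $f$ not be almost everywhere constant. Then $\sigma_L^2>0$ for every finite $L$. The limit $\sigma_\infty^2$ is zero if $d=1$ and positive if $d\ge2$.*

*Proof.* The limit for $d=1$ follows from Lemma 6 and the proof of Theorem 3.

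Call a pair *tied* if $h(x,u)=h(x',u)$ for almost all $u$. Suppose that $\sigma_L^2=0$, or that $d\ge2$ and $\sigma_\infty^2=0$. Then there is a $\Delta\ne0$ such that $\Omega\cap(\Omega-\Delta)$ is nonempty and $(x,x+\Delta)$ is tied for almost every $x$ in it.

In the first case this follows from $v_1=0$ and Fubini's theorem. In the second, $\gamma$-almost every pair is tied by (13), and so moves almost surely to a tied pair. By Lemma 6, some such pair has $\Delta\ne0$. Steps accepted by both copies then give the assertion.

Both copies reject with positive probability, so a tied pair has $g(x)-Pg(x)=g(x')-Pg(x')$. The increments of $g$ in the two copies therefore agree for almost every input.

Put $R(x)=p(x+\Delta)/p(x)$ for $x\in\Omega$. We show that $g(x)=g(y)$ for almost all $x,y\in\Omega$ with $R(x)\ne R(y)$. Consider the step $z=y-x$ from the pair $(x,x+\Delta)$.

If $R(y)=0<R(x)$, the first copy can accept and the second cannot, so $g(y)-g(x)=0$. Suppose that both ratios are positive. After exchanging $x$ and $y$ if necessary, the two acceptance probabilities are positive and different. The event that both accept gives $g(y)-g(x)=g(y+\Delta)-g(x+\Delta)$. The event that just one accepts shows that this common value is zero.

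The function $R$ is not almost everywhere constant. In case (i) the constant would be 1, making $p$ periodic. In case (ii), $R$ is zero on one set of positive measure and positive on another. A threshold on $R$ thus splits $\Omega$ into two sets of positive measure, with $g(x)=g(y)$ for almost all $x$ in one and $y$ in the other. So $g$ is almost everywhere constant. Then so is $f=\mu+g-Pg$, a contradiction. □

In case (ii), every bounded continuous $f$ is regular for the $\epsilon$-padded sampler. A discontinuity requires a proposal on the boundary of $\Omega$, or a driving number exactly at a threshold, and these are null events. So for $d\ge2$ and nonconstant such $f$, Corollary 1 limits the variance reduction of *every* WCUD array to the finite factor $\sigma^2/\sigma_\infty^2$, however small $\epsilon>0$ is.

## 8. Discussion

Shuffled scrambled nets can replace IID inputs in any geometrically ergodic sampler. The estimates remain asymptotically normal, so independent replicates give valid confidence intervals when the limiting variance is positive. That variance never rises. It depends on the update function as well as the kernel, so two programs for the same chain can gain very different amounts.

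A Gaussian example suggests why posterior means gain so much. Let $x_t=\varrho x_{t-1}+\sqrt{1-\varrho^2}\,\Phi^{-1}(u_t)$, and let $f$ be the Hermite polynomial of degree $k\ge1$. Then $g=f/(1-\varrho^k)$, and direct calculation gives

$$\frac{\sigma_1^2}{\sigma^2}=1-\frac{(1-\varrho^2)^k}{1-\varrho^{2k}} .$$

The ratio is zero for the mean and $2\varrho^2/(1+\varrho^2)$ for the second moment. We would expect a nearly linear Gibbs sampler to show a large but bounded gain for means, as Tribble and Owen (2008) observed.

The scrambling cannot be replaced by a Cranley-Patterson rotation at this level of generality. Two points of a rotated lattice differ by a rational vector, and a measurable update can detect that null event. The assumption that $f$ has all moments is probably stronger than necessary.

Three questions remain. Theorem 2 gives no rate for the approach to $\sigma_\infty^2$. Theorem 4 needs padding that mixes, and we make no claim that $\sigma_\infty^2$ bounds every driving sequence without it. Finally, the rate of convergence for full period congruential generators, also raised by Tribble and Owen (2008), is not settled here.
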